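# ON THE SET OF MINIMAL POINTS OF A QUADRATIC PLUS A SUM OF $p$-NORMS

Claude

*Autonomous unpublished manuscript*

The minimal points of a quadratic (not necessarily convex) function plus a term $\|Sx\|_p$, $1<p<\infty$, on a polyhedron are studied. They form a finite union of polyhedra for all data exactly when $p$ is irrational or $2\le p\le 3$. For every other $p$, each compact semialgebraic set is a linear image of such a set of minimal points. With two or more $p$-norm terms, the polyhedral structure persists exactly for irrational $p$. The associated complementarity problem, with a symmetric matrix and one injective $S$, has finitely many solutions for all data exactly when $p$ is irrational.

## 1. INTRODUCTION

The minimal points of a quadratic function on a polyhedron form a finite union of polyhedra (Luo and Tseng⁸; Lee *et al.*⁷). Parida and Sen¹³ add a sublinear term to the quadratic, one of their model terms being the $\|Sx\|_p$ of Mond and Schechter¹¹. They ask whether a minimal point exists, and they record that the minimal points within a ball form a compact set. We ask what shape the set of minimal points can have.

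Let $X\subset R^n$ be a polyhedron, and let

$$F(x)=\tfrac12x^TDx+h(x),\qquad h(x)=\sum_{j=1}^m\|S_jx\|_{p_j}, \qquad\ldots(1)$$

where $D$ is symmetric, the $S_j$ are real matrices and $1<p_j<\infty$. Linear terms, and constant vectors inside the norms, are covered by adjoining a variable fixed at 1. Let $M$ be the set of global minimal points of $F$ on $X$. The *direction* of $x$ is $\nu(x)=(\nu_1,\dots,\nu_m)$, where $\nu_j=S_jx/\|S_jx\|_{p_j}$, and $\nu_j=0$ if $S_jx=0$.

The points of $M$ with a given direction form a finite union of polyhedra, so $\dim\nu(M)$ measures how far $M$ is from being polyhedral. When all the exponents equal $p$, we determine its supremum over all $n$ and all data:

| Exponent | Supremum of $\dim\nu(M)$ |
|---|---|
| $p$ irrational | $0$ |
| $p$ rational, $2\le p\le3$ | $m-1$ |
| $p$ rational, $p<2$ or $p>3$ | $\infty$, already for $m=1$ |

No convexity, genericity or regularity is assumed. For unequal exponents we give sufficient conditions only.

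If $D$ is positive semidefinite, each $S_jx$ stays on one ray as $x$ runs through $M$, and $M$ is a polyhedron (compare Mangasarian¹⁰). Friedland and Stawiska⁶ study critical points of $\ell_p$-distances for rational $p$ and generic data. The closest work in method uses the transcendence theorem of Ax² to show that Gaussian mixtures have finitely many modes. This idea is due to Wang, as reported by Okuno¹²; see also Améndola and Rodriguez¹. We combine Ax's argument with a theorem of Deligne⁴ that allows the exponent to be replaced by a Galois conjugate. Our examples use equally spaced nodes on a circle, a device familiar from embeddings of Euclidean spaces in $\ell_p$ (Lyubich and Vaserstein⁹).

The set $M$ may be empty even when $F$ is bounded below. Indeed, $(x_1^2+x_2^2)^{1/2}-x_1x_2$ does not attain its infimum 0 on the line $x_2=1$. Thus Theorem 1 and Corollary 1(ii), (iii) of Parida and Sen¹³ need a further hypothesis. We do not use them, and we count the empty set as a finite union of polyhedra.

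## 2. MAIN RESULTS

Call $x\in X$ *stationary* if some $g\in\partial h(x)$ satisfies $(Dx+g)^T(x'-x)\ge0$ for all $x'\in X$. Local minimal points are stationary. For a direction $\nu$, consider the polyhedron

$$X_\nu=\{x\in X: S_jx\in R_+\nu_j \text{ for all } j\}.$$

*Lemma 1*—The set $M\cap X_\nu$ is a finite union of polyhedra, and $F$ takes finitely many values at the stationary points with direction $\nu$.

PROOF : On $X_\nu$ the function $h$ is linear, so $F$ agrees there with a quadratic $Q$. All the points in question are Kuhn–Tucker points of $Q$ on $X_\nu$. The Kuhn–Tucker points at which a given set of constraints is active and carries the multipliers form a polyhedron. For two points of this polyhedron,

$$Q(x)-Q(x')=\tfrac12(\nabla Q(x)+\nabla Q(x'))^T(x-x')=0.$$

There are finitely many such polyhedra, and $M\cap X_\nu$ is the union of those on which $Q=\inf_XF$.

The stationary points and the local minimal points form sets definable in the structure $R_{\rm an,exp}$. By van den Dries and Miller⁵, every such set is a finite union of connected definable analytic submanifolds, called cells. We choose the cells so that, on each of them, the active constraints and the signs of all coordinates of all $S_jx$ are fixed. Then $\nu$ is analytic on each cell.

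Given a cell, let $E$ be the space of vectors annihilated by its active constraints and by the rows of the $S_j$ that vanish on it. The cell lies in a translate of $E$. The restriction of $F$ to this translate is analytic near the cell, and its gradient vanishes at the stationary points of the cell. Let $I_j$ index the nonvanishing coordinates of $S_jx$, the sets $I_j$ being disjoint, and discard the terms with $I_j$ empty. After changing signs of rows, these coordinates $u_i$ are positive. For $i\in I_j$, put

$$\tau_j=\|S_jx\|_{p_j},\qquad y_i=(u_i/\tau_j)^{p_j},\qquad v_i=y_i^{1-1/p_j}. \qquad\ldots(2)$$

Then $(v_i)_{i\in I_j}$ is the gradient of the $j$th norm, $u_iv_i=\tau_jy_i$, and $\sum_{i\in I_j}y_i=1$.

We need the following consequence of Deligne⁴ (Corollaries 3.2.13 and 3.2.14). *Let $U$ be the complement of a normal crossing divisor in a smooth complex projective variety. A holomorphic form on $U$ with logarithmic poles along the divisor is closed, and its class in $H^*(U,\mathbb C)$ vanishes only if the form vanishes.*

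Let $z_1,\dots,z_r$ be positive analytic functions on an interval. Let $K=\mathbb C(z_1,\dots,z_r)$, and let $\Omega$ be the space of Kähler differentials of $K$ over $\mathbb C$. For $\rho\in\mathbb C^r$, write

$$\omega(\rho)=\sum_l\rho_l\,dz_l/z_l\in\Omega,\qquad \omega(\rho;t)=\sum_l\rho_l\,z_l'(t)/z_l(t).$$

*Lemma 2*—Suppose that $\omega(\rho^i;t)\equiv0$ for $i=1,\dots,N$. Let $\sigma$ be a field automorphism of $\mathbb C$. If $c_i\in\mathbb C[z_1,\dots,z_r]$ and $\sum_ic_i\,\omega(\sigma\rho^i)=0$, then

$$\sum_ic_i(s)\,\omega(\sigma\rho^i;t)=0\quad\text{for all } s,t.$$

PROOF : We first show, by the argument of Ax², that the forms $\omega_i=\omega(\rho^i)$ have the same rank over $K$ as over $\mathbb C$. Let $\omega_1,\dots,\omega_k$ be a maximal $K$-independent subfamily, and write any other member as $\sum_{i\le k}f_i\omega_i$. All these forms are closed, so $\sum df_i\wedge\omega_i=0$. Extend scalars to the meromorphic functions on the interval and contract with the derivation $d/dt$, which annihilates every $\omega_i$. This gives $\sum f_i'\omega_i=0$. Hence the $f_i$ are constants.

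Next, $K$ is the function field of the Zariski closure of the curve $(z_1,\dots,z_r)$ in $(\mathbb C^*)^r$. Let $U$ be the smooth locus of this closure. By resolution of singularities, $U$ has a compactification as in Deligne's theorem, and the forms $dz_l/z_l$ have logarithmic poles on it. So the map from $\bigwedge^k\mathbb C^r$ to $k$-forms induced by $\omega$ has the same kernel as the resulting map into $H^k(U,\mathbb C)$. The classes of $dz_l/z_l$ are $2\pi\mathrm i$ times rational classes. The kernel is therefore defined over $\mathbb Q$ and invariant under $\sigma$.

Using this for all $k$, we see that replacing the $\rho^i$ by the $\sigma\rho^i$ preserves the rank over $K$. Using it for $k=1$, we see that the rank over $\mathbb C$ is preserved too. The two ranks thus agree for the forms $\omega(\sigma\rho^i)$, and every $K$-linear relation among them is a $K$-combination of constant relations. Consequently, for each fixed $s$, the vector $(c_i(s))$ is a constant relation. Pairing this relation with $d/dt$ gives the result.

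*Theorem 1*—Suppose that

$$\sum_jr_j/p_j\notin\mathbb Q\quad\text{for all nonnegative integers } r_1,\dots,r_m,\text{ not all zero}. \qquad\ldots(3)$$

Then the stationary points have only finitely many directions, and $M$ is a finite union of polyhedra. In particular, this holds if all $p_j$ equal one irrational number.

PROOF : By Lemma 1 it suffices to prove the first assertion. If it fails, some cell of stationary points contains an analytic arc $x(s)$ on which the derivative of $\nu$ is nonzero at $s=0$. Use the notation (2), and put $\tau=\sum_j\tau_j=u^Tv$.

The function $F$ is constant on the arc, and $x(s)-x(t)\in E$. Stationarity at both points gives

$$\tau(s)-\tau(t)=-\tfrac12(Dx(s)+Dx(t))^T(x(s)-x(t))=\tfrac12(v(s)+v(t))^T(u(s)-u(t)).$$

On expanding, we obtain

$$u(s)^Tv(t)-\tau(s)=u(t)^Tv(s)-\tau(t). \qquad\ldots(4)$$

Let $K$ be generated by the functions $\tau_j,y_i,v_i$. It contains the $u_i$. For fixed $t$, (4) is an identity in $K$, and hence

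$$v(t)^Tdu-d\tau-u(t)^Tdv=0\quad\text{in }\Omega.$$

All the values of the vector function $(v,1,u)$ are thus constant relations among these differentials. The function itself is then a $K$-combination of such relations, so $v^Tdu-d\tau-u^Tdv=0$. But $\tau=u^Tv$ gives $v^Tdu-d\tau+u^Tdv=0$. Therefore $u^Tdv=0$. With $c_i=u_iv_i=\tau_jy_i$, we have

$$\sum_ic_i\,\frac{dv_i}{v_i}=0,\qquad \sum_{i\in I_j}c_i\,\frac{dy_i}{y_i}=0\ \text{ for each } j. \qquad\ldots(5)$$

The forms $dv_i/v_i-(1-1/p_j)\,dy_i/y_i$, $i\in I_j$, are annihilated by $d/dt$. By (5), the $c_i$ give a relation among their conjugates under any automorphism $\sigma$. Lemma 2 yields

$$\sum_j\big(\sigma(1/p_j)-1/p_j\big)\,\tau_j(s)\sum_{i\in I_j}y_i(s)\,\frac{y_i'(t)}{y_i(t)}=0 .$$

Differentiate in $s$ or $t$ at $s=t=0$, using $\sum_{i\in I_j}y_i=1$. We get

$$\sum_j\big(\sigma(1/p_j)-1/p_j\big)\theta_j=0,\qquad \theta_j=\tau_j(0)\sum_{i\in I_j}\frac{y_i'(0)^2}{y_i(0)}, \qquad\ldots(6)$$

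with $\theta_j=0$ for discarded terms. The $\theta_j$ are nonnegative and not all zero.

Let $H$ be the complex span of the vectors $(1,\sigma(1/p_1),\dots,\sigma(1/p_m))$ over all $\sigma$. It is invariant under every automorphism of $\mathbb C$, so its reduced echelon basis is rational. By (6), the real vector $(-\sum\theta_j/p_j,\theta_1,\dots,\theta_m)$ annihilates $H$. A rational system of linear equations and inequalities that has a real solution has a rational one. Hence some integer vector $(r_0,r_1,\dots,r_m)$ annihilates $H$, with $r_1,\dots,r_m$ nonnegative and not all zero. Taking $\sigma$ to be the identity contradicts (3).

For unequal exponents, irrationality of each $p_j$ does not give the first assertion. If $1/p+1/q=1$, then $\|u\|_p+\|v\|_q-u^Tv$ is stationary at every pair of unit vectors with $u^Tv=1$.

*Theorem 2*—If $2\le p_j\le3$ for all $j$, the directions of the local minimal points form a set of dimension at most $m-1$. For $m=1$ this set is finite, and $M$ is a finite union of polyhedra.

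PROOF : Otherwise the derivative of $\nu$ has rank at least $m$ at some point $x$ of a cell of local minimal points. Requiring the derivatives of the $\log\tau_j$ along a tangent vector to have a common value imposes at most $m-1$ linear conditions. So there is a tangent vector $\xi$ along which they have a common value $\mu$ and the derivative of $\nu$ is nonzero.

The gradient of $F$ on $x+E$ vanishes along the cell. Hence the first two derivatives of $r\mapsto F(x+r\xi)$ vanish at 0. By minimality, the third vanishes and the fourth is nonnegative.

Let $Y_j$ be the random variable that takes the value $(S_j\xi)_i/u_i-\mu$ with probability $y_i$, $i\in I_j$. It has mean zero, and at least one $Y_j$ is nonzero. For small $r$,

$$\|S_j(x+r\xi)\|_{p_j}=\tau_j(1+\mu r)\,N_j\Big(\frac r{1+\mu r}\Big),\qquad N_j(\rho)=\big(\mathbb E(1+\rho Y_j)^{p_j}\big)^{1/p_j}.$$

Write $N_j(\rho)=1+a_{2j}\rho^2+a_{3j}\rho^3+a_{4j}\rho^4+\cdots$. Then

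$$a_{2j}=\frac{p_j-1}2\,\mathbb EY_j^2,\qquad a_{4j}=\frac{(p_j-1)(p_j-2)(p_j-3)}{24}\,\mathbb EY_j^4-\frac{(p_j-1)^3}8(\mathbb EY_j^2)^2 .$$

The coefficient of $r^3$ in $F(x+r\xi)$ is $\sum\tau_j(a_{3j}-\mu a_{2j})$, and it vanishes. The coefficient of $r^4$ is therefore

$$\sum\tau_j(a_{4j}-2\mu a_{3j}+\mu^2a_{2j})=\sum\tau_j(a_{4j}-\mu^2a_{2j})<0,$$

a contradiction. The last assertion follows from Lemma 1, since a definable set of dimension zero is finite.

We turn to examples. From here through Theorem 4, all exponents equal a rational $p>1$. Write

$$\beta=p-1=a/b,$$

with integers $a,b\ge2$, not necessarily coprime. Let $P=\{(t,t^2):|t|\le1\}$. Say that $m$ norms *realize $d$ parabolas* if, for some function (1) and some polytope $X$, an affine map $\pi=(\pi_1,\dots,\pi_d)$ sends $M$ onto $P^d$ with finite fibres.

*Lemma 3*—(i) In such a realization, $\dim\nu(M)=d$, and $M$ is not a finite union of polyhedra if $d\ge1$.

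(ii) For every nonempty compact semialgebraic set $T$ there is a $d$ with the following property. If $m$ norms realize $d$ parabolas, then $T$ is a linear image of the set of minimal points of a function (1), with $m$ norms, on a polytope.

PROOF : The set $M$ is semialgebraic of dimension $d$. It contains no segment, because $P^d$ contains none and $\pi$ has finite fibres on $M$. By Lemma 1, $\nu$ has finite fibres on $M$. This proves (i).

The reduction for (ii) is standard. By Bochnak *et al.*³ (Theorem 2.7.2), $T$ is a finite union of sets $\{f_{ij}\ge0\text{ for all }j\}$ with polynomials $f_{ij}$. So $T$ is the projection of the zero set of $\prod_i\sum_j(f_{ij}-e_{ij}^2)^2$, and the new variables $e_{ij}$ may be confined to a box. Introduce variables for the intermediate results, using $4st=(s+t)^2-(s-t)^2$. Then $T$ is the projection of the set of $\xi$ in a cube $[-\Lambda,\Lambda]^r$ satisfying some affine equations and $d$ equations $\xi_{j_k}=\xi_{i_k}^2$.

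Take a realization of $d$ parabolas. Adjoin $\xi$, the cube, the affine equations and the constraints $\pi_k(x)=(\xi_{i_k}/\Lambda,\ \xi_{j_k}/\Lambda^2)$. There are feasible pairs $(x,\xi)$ with $x\in M$. These pairs are exactly the new minimal points, and they project onto $T$.

Fix $N>2(a+b)$ and put $\alpha_l=2\pi l/N$. Let $V\subset R^N$ consist of the vectors $(f(\alpha_l))_l$, where $f$ is a real trigonometric polynomial of degree at most $b$. Define the curve

$$w(\theta)=\big((2+\cos(\theta+\alpha_l))^b\big)_{l=1}^N\in V .$$

*Lemma 4*—The norm $\|w(\theta)\|_p$ is constant. The coordinates of $w(\theta)$ span the trigonometric polynomials in $\theta$ of degree at most $b$. There is a quadratic form $q$ on $V$ such that the gradient of $\|\cdot\|_p-q$ on $V$ vanishes at every $w(\theta)$.

PROOF : Averaging over the nodes is exact for trigonometric polynomials of degree less than $N$. Since $bp=a+b$, the norm is a constant $\tau$. Let $A_k$ and $B_k$ be the Fourier coefficients of $(2+\cos\theta)^a$ and $(2+\cos\theta)^b$. They are real and even in $k$, and $B_k>0$ for $|k|\le b$. This gives the second assertion.

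The gradient of the norm at $w(\theta)$ has coordinates $\tau^{-\beta}(2+\cos(\theta+\alpha_l))^a$. Its orthogonal projection on $V$ is obtained by truncating the Fourier series. The projection therefore equals $Hw(\theta)$, where the symmetric operator $H$ on $V$ multiplies the $k$th harmonic by $\tau^{-\beta}A_k/B_k$. Take $q(w)=\frac12w^THw$.

These stationary points need not be minimal. We make them minimal by splitting the argument of the norm and using the triangle inequality.

*Theorem 3*—For every rational $p>1$ and every $d\ge1$, $d+1$ norms realize $d$ parabolas.

PROOF : For $s\in R^d$, put $\theta_k=2\arctan s_k$ and $W(s)=(w(\theta_1),\dots,w(\theta_d))\in V^d$. By Lemma 4, the function

$$F_0(W)=\|W\|_p-d^{-\beta/p}\sum_kq(W^k)$$

on $V^d$ has zero gradient at every $W(s)$, and it is constant on these points.

Let $\mathcal W$ be the span of the coordinate functions of $W(s)$. It is spanned by the functions $f(s_k)/(1+s_k^2)^b$, where $f$ is a polynomial of degree at most $2b$. Put $\mathcal W_0=\sum_ks_k\mathcal W$. Then $1\in\mathcal W\subset R\oplus\mathcal W_0$.

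Let the coordinates of $\xi(s)\in R^n$ be a basis of $\mathcal W_0$. Since $s_k\in\mathcal W_0$, the image $\Gamma$ of $\xi$ is a $d$-dimensional submanifold through $\xi(0)=0$. There are an affine map $\bar W:R^n\to V^d$ and linear maps $L_k$ with

$$\bar W(\xi(s))=W(s),\qquad L_k\xi(s)=s_kW(s).$$

The map $(L_1,\dots,L_d)$ is injective, because the coordinates of the $s_kW(s)$ span $\mathcal W_0$.

Let $\Psi_k(x)$ be the component of $L_kx$ orthogonal to $\bar W(x)$. The map $\Psi=(\Psi_1,\dots,\Psi_d)$ is smooth near 0 and vanishes on $\Gamma$. The kernel of its derivative at 0 is $\{x:L_kx\in RW(0)\text{ for all }k\}$. This kernel has dimension at most $d$, so it is the tangent space of $\Gamma$. Near 0 we therefore have, with positive constants $c_1$ and $C$,

$$\|\Psi(x)\|^2\ge c_1\,{\rm dist}(x,\Gamma)^2,\qquad F_0(\bar W(x))\ge F_0(W(0))-C\,{\rm dist}(x,\Gamma)^2. \qquad\ldots(7)$$

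Put $L_0=-\sum_{k=1}^dL_k$ and $U_k(x)=\bar W(x)/(d+1)+\Lambda L_kx$ for $0\le k\le d$, where $\Lambda>0$. Define

$$F(x)=\sum_{k=0}^d\|U_k(x)\|_p-d^{-\beta/p}\sum_{k=1}^dq(\bar W^k(x)).$$

Let $g$ be the gradient of the norm at $\bar W(x)$. Since $\sum U_k=\bar W$,

$$F(x)=F_0(\bar W(x))+\sum_{k=0}^d\big(\|U_k\|_p-g^TU_k\big). \qquad\ldots(8)$$

At a positive vector, the Hessian of the norm is positive semidefinite with only the radial direction in its kernel. Thus, while $\bar W$ and $(d+1)U_k$ lie in a fixed neighbourhood of $W(0)$, the $k$th term of the sum in (8) is at least $c_2\,{\rm dist}(U_k,R\bar W)^2$. Here $c_2>0$ does not depend on $\Lambda$. The term vanishes when $U_k$ is a positive multiple of $\bar W$.

Choose $\Lambda$ with $c_1c_2\Lambda^2>C$, and then a sufficiently small cube $X$ centred at 0. By (7) and (8), the set of minimal points is $\Gamma\cap X$. Since $b\ge2$, the functions $\sin\theta_k$ and $\sin^2\theta_k$ are restrictions to $\Gamma$ of affine functions of $x$. For small $\delta>0$, let $\pi_k=(\delta^{-1}\sin\theta_k,\ \delta^{-2}\sin^2\theta_k)$, and add the linear constraints $|\sin\theta_k|\le\delta$. Then $\pi$ maps the set of minimal points bijectively onto $P^d$.

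Outside the interval $[2,3]$ one norm suffices. In the next two lemmas assume $p\notin[2,3]$, so that

$$\gamma=\tfrac14\beta(\beta-1)(\beta-2)>0.$$

Put $e=\min(a,b)$ and $L=be$. For a complex polynomial $z=1+z_1\zeta+\dots+z_e\zeta^e$, now let $A_k$ and $B_k$ denote the coefficients of $\zeta^k$ in $z^a$ and $z^b$. Define

$$\kappa_k(z)=\beta|B_k|^2-{\rm Re}\,\bar B_kA_k\quad(2\le k\le L),\qquad \kappa_1(z)=\gamma|B_1|^4-\kappa_2(z).$$

*Lemma 5*—There is a finitely supported probability distribution on these polynomials, invariant under conjugation of the coefficients, whose means satisfy $\langle\kappa_k\rangle>0$ for $1\le k\le L$.

PROOF : Conjugation preserves each $\kappa_k$, so invariance can be arranged afterwards. If no distribution gives positive means, separation yields $\rho_k\ge0$, not all zero, with $\sum\rho_k\kappa_k(z)\le0$ for every $z$. Let $r$ be the largest index with $\rho_r>0$. We distinguish two cases.

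*Case 1*—$r\le e$. The coefficients $B_1,\dots,B_e$ can be prescribed freely. From $z^a=(z^b)^\beta$ we have $A_k=\beta B_k+R_k(B_1,\dots,B_{k-1})$. Here $R_2=\frac12\beta(\beta-1)B_1^2$, and for $k\ge2$ the polynomial $R_{k+1}$ is affine in $B_k$ with slope $\beta(\beta-1)B_1$.

Take $B_1=1$. Choose real $B_2,\dots,B_e$ in turn so that $B_kR_k<0$ and $R_{k+1}\ne0$, with $|B_2|$ small. Then $\kappa_k=-B_kR_k>0$ for $2\le k\le e$, and $\kappa_1>0$. This is a contradiction.

*Case 2*—$r>e$. Take $z=1+\lambda(\zeta+\dots+\zeta^e)$ with $\lambda$ complex and large. For $k\le L$, $B_k$ is a polynomial in $\lambda$ of degree $\min(b,k)$ with positive leading coefficient. The degree of $A_k$ is at most $\min(a,k)$. If $a>b$, it is exactly that, with positive leading coefficient. For $k\le e$ we have $\kappa_k=O(|\lambda|^{2e})$.

If $a<b$, then for $k>e$ the function $\kappa_k$ is asymptotic to a positive multiple of $|\lambda|^{2\min(b,k)}$. If $a>b$, then for $k>e$,

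$$\kappa_k=-c_k|\lambda|^{2b}\,{\rm Re}\,\lambda^{e_k}+O(|\lambda|^{2b+e_k-1}),\qquad c_k>0,\quad e_k=\min(a,k)-b\ge1,$$

and we take $\arg\lambda=\pi/e_r$. In either event $\sum\rho_k\kappa_k\to+\infty$, a contradiction.

*Lemma 6*—There are $\varepsilon>0$, a polytope $Y\subset\mathbb C^L=R^{2L}$ containing the curve

$$\Gamma=\{(\varepsilon^ke^{\mathrm ik\varphi})_{k=1}^L:\varphi\in R\},$$

finitely many affine functions $\ell_i>0$ on $Y$, and a quadratic polynomial $q$ with the following properties. The functions $\Sigma=\sum\ell_i^p$ and $q$ equal the same constant $\Sigma_0$ on $\Gamma$, and for some $c>0$,

$$\Sigma(y)-q(y)\ge c\,{\rm dist}(y,\Gamma)^2\quad\text{on }Y. \qquad\ldots(9)$$

PROOF : Use the distribution of Lemma 5. For each $z$ in its support, put

$$z_\varepsilon(\theta)=1+2\,{\rm Re}\sum_kz_k\varepsilon^ke^{\mathrm ik\theta}.$$

For $k\ge0$, the $k$th Fourier coefficients of $z_\varepsilon^a$ and $z_\varepsilon^b$ have the form $\varepsilon^kA_k(\varepsilon)$ and $\varepsilon^kB_k(\varepsilon)$. Here $A_k(\varepsilon)$ and $B_k(\varepsilon)$ are polynomials in $\varepsilon$ with values $A_k$ and $B_k$ at 0. Define

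$$\ell_{z,\theta}(y)=B_0(\varepsilon)+2\,{\rm Re}\sum_{k=1}^LB_k(\varepsilon)y_ke^{\mathrm ik\theta},$$

$$G_\varepsilon(y)=\Big\langle\frac1{2\pi p}\int_0^{2\pi}\ell_{z,\theta}(y)^p\,d\theta\Big\rangle-\sum_{k=1}^L\big\langle\overline{B_k(\varepsilon)}A_k(\varepsilon)\big\rangle|y_k|^2 .$$

The means in the last sum are real, by invariance under conjugation. The function $G_\varepsilon(y)$ is analytic in $(\varepsilon,y)$ near $(0,0)$ and invariant under the rotations $y_k\mapsto e^{\mathrm ik\varphi}y_k$.

On $\Gamma$ we have $\ell_{z,\theta}=z_\varepsilon(\theta+\varphi)^b$, and so $\ell_{z,\theta}^{p-1}=z_\varepsilon(\theta+\varphi)^a$. Differentiating with respect to $\bar y_k$ shows that $\nabla G_\varepsilon=0$ on $\Gamma$.

Give $y_1$ weight 1 and the variables $y'=(y_2,\dots,y_L)$ weight 2. We have $A_1=\beta B_1$ and $\kappa_2=-\frac12\beta(\beta-1){\rm Re}\,\bar B_2B_1^2$. The binomial expansion therefore gives, up to terms of weight at least 5,

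$$\begin{aligned}G_0(y)-G_0(0)&=\sum_{k\ge2}\langle\kappa_k\rangle|y_k|^2-2\langle\kappa_2\rangle{\rm Re}(y_1^2\bar y_2)+\gamma\langle|B_1|^4\rangle|y_1|^4\\&=\langle\kappa_1\rangle|y_1|^4+\langle\kappa_2\rangle|y_2-y_1^2|^2+\sum_{k\ge3}\langle\kappa_k\rangle|y_k|^2.\end{aligned} \qquad\ldots(10)$$

In particular, $G_\varepsilon$ is uniformly strongly convex in $y'$ near $(0,0)$. The implicit function theorem gives its minimizer $y'=\eta(\varepsilon,y_1)$, which is analytic. By rotation invariance the minimum value is $\psi(\varepsilon,|y_1|^2)$, with $\psi$ analytic. By (10),

$$\psi(0,r)=G_0(0)+\langle\kappa_1\rangle r^2+O(r^3).$$

So $\psi$ is uniformly strongly convex in $r$ near $(0,0)$.

Fix a small cube $Y$ centred at 0, and then $\varepsilon>0$ so small that these statements apply on $Y$ and $\Gamma\subset{\rm int}\,Y$. Since the gradient vanishes on $\Gamma$, we have $y'=\eta(\varepsilon,y_1)$ there, and $\psi_r(\varepsilon,\varepsilon^2)=0$. Consequently, on $Y$,

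$$G_\varepsilon(y)-G_\varepsilon|_\Gamma\ge c_1\big(\|y'-\eta(\varepsilon,y_1)\|^2+(|y_1|^2-\varepsilon^2)^2\big)\ge2c\,{\rm dist}(y,\Gamma)^2$$

for some $c_1,c>0$.

Now replace the average over $\theta$ by the average over $N$ equally spaced nodes. At points of $\Gamma$, the integrand and its first derivatives in $y$ are trigonometric polynomials of degree at most $(a+b)e$. For $N>(a+b)e$, the error therefore vanishes on $\Gamma$ together with its gradient. Its second derivatives tend to zero uniformly on $Y$ as $N\to\infty$. By Taylor's formula, the error is at most $c\,{\rm dist}(y,\Gamma)^2$ in absolute value for large $N$.

Absorb the positive weights into the affine functions, and take for $q$ the subtracted quadratic form plus the constant $G_\varepsilon|_\Gamma$. Then (9) holds. The sum $\Sigma$ is constant on $\Gamma$ by exactness of the quadrature, and it agrees with $q$ there.

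*Theorem 4*—If $p>1$ is rational and $p\notin[2,3]$, one norm realizes $d$ parabolas for every $d$.

PROOF : Use Lemma 6, and take $X=Y^d$ with points $x=(y^1,\dots,y^d)$. Put $\Delta=\sum_k(\Sigma(y^k)-\Sigma_0)$. Since $\Sigma$ is Lipschitz on $Y$, we have $\Delta^2\le C\,{\rm dist}(x,\Gamma^d)^2$. For large $\Lambda$, the function

$$h(x)=p\Lambda(1+\Delta/\Lambda)^{1/p}=p\Lambda^{1-1/p}\Big(\Lambda-d\Sigma_0+\sum_{k,i}\ell_i(y^k)^p\Big)^{1/p}$$

is the $p$-norm of an affine map. Moreover, $h=p\Lambda+\Delta+O(\Delta^2/\Lambda)$ uniformly on $X$. Hence $F=h-\sum_kq(y^k)$ satisfies

$$F(x)-p\Lambda+d\Sigma_0=\sum_k\big(\Sigma(y^k)-q(y^k)\big)+O\big({\rm dist}(x,\Gamma^d)^2/\Lambda\big).$$

By (9), $M=\Gamma^d$ when $\Lambda$ is large. On $\Gamma$,

$$\big(\varepsilon^{-1}{\rm Re}\,y_1,\ \tfrac12(1+\varepsilon^{-2}{\rm Re}\,y_2)\big)=(\cos\varphi,\cos^2\varphi).$$

Applying this affine map to each factor gives $\pi$.

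The classification now follows.

*Corollary 1*—Let all the exponents equal $p$, where $1<p<\infty$.

(i) For given $m$, the set $M$ is a finite union of polyhedra for all data if and only if $p$ is irrational, or $m=1$ and $2\le p\le3$.

(ii) The supremum of $\dim\nu(M)$ is as in the table of Section 1.

(iii) If $p$ is rational, every nonempty compact semialgebraic set is a linear image of the set of minimal points of a function (1) on a polytope. One norm suffices if $p\notin[2,3]$. For $p\in[2,3]$, the number of norms is allowed to depend on the set.

PROOF : Theorems 1 and 2 give the polyhedral cases and the upper bounds. Theorems 3 and 4, with Lemma 3, give the examples. Unused norms are supplied by taking $S_j=0$.

Finally, let $h(x)=\|Sx\|_p$ with $1<p<\infty$, and let $D$ be symmetric. Consider the complementarity problem (CP) of Parida and Sen¹³: find $x$ and $z$ with

$$x\ge0,\qquad z\ge0,\qquad z\in Dx+\partial h(x),\qquad x^Tz=0 .$$

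The interval $[2,3]$ plays no part here.

*Theorem 5*—If $p$ is irrational, $Sx$ takes finitely many values on the solutions of (CP). In particular, there are finitely many solutions $x$ when $S$ is injective. If $p$ is rational, there are a symmetric $D$ and an injective $S$ for which (CP) has a continuum of solutions $x$.

PROOF : The solutions $x$ are the stationary points of $F$ on the nonnegative orthant. They satisfy $x^TDx+h(x)=0$, so $F(x)=\frac12h(x)$ and $Sx=2F(x)\nu(x)$. For irrational $p$, both $\nu$ and $F$ take finitely many values on them, by Theorem 1 and Lemma 1.

For rational $p$, use Lemma 4. The curve $w(\theta)$ is a compact subset of a hyperplane of $V$ on which the sum of the coordinates is a positive constant. Enclose it in the relative interior of a full-dimensional simplex in this hyperplane, and take the vertices as the columns of $S$. Then $S$ is injective, and $w(\theta)=Sx(\theta)$ with $x(\theta)>0$. Define $D$ by $\frac12x^TDx=-q(Sx)$. Every $x(\theta)$ solves (CP) with $z=0$.
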